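# The Exact Cost of Private Fine-tuning: Clipped Langevin Diffusion Is Optimal among All Rényi-Private Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest asymptotic error, including its constant, that any Rényi differentially private algorithm can achieve when it fine-tunes a pre-trained model on a nearby task. We prove that Langevin diffusion with suitable per-example clipping attains this error. The result holds for every regular parametric model, including ReLU networks of any depth. It rests on a finite-sample, dimension-free theorem: every private algorithm can be replaced by a bounded sum plus Gaussian noise with the same first-order response to the data distribution, no larger covariance, and almost the same budget when the budget is small. The theorem also yields the Hájek–Le Cam efficiency bound for central Rényi privacy. For regression, when privacy noise dominates and gradient norms concentrate, the optimal allocation of the budget is a water-filling rule that freezes all directions below a threshold. For two-layer linear networks we find the optimal share of linear probing in closed form.

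## 1 Introduction

Accurate differentially private (DP) models are usually obtained by adapting a public model to private data with DP-SGD [1, 12]. The practitioner must decide which parameters to train, how to clip, and how to divide the privacy budget. Linear probing (DP-LP) trains only the head, and full fine-tuning (DP-FFT) trains everything. Running one after the other (DP-LP-FFT) can beat both [23].

Ke, Hou, Oh and Fanti [16] study these choices by modeling DP-SGD as a Langevin diffusion. Their experiments indicate that the best method changes from DP-LP to DP-LP-FFT to DP-FFT as the budget grows. Their bounds concern two-layer networks. They either drop the Brownian term from the parameter dynamics or are one-sided, so they do not rank the methods conclusively.

Three questions remain. (1) What is the best error that *any* private fine-tuning method can reach? (2) Does clipping followed by Gaussian noise reach it? (3) How should the budget be divided? A theory that answers them needs two properties.

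1. **Exact constants.** Competing methods often differ only by a constant factor, so optimal rates cannot separate them.
2. **No restriction on the algorithm.** Otherwise we cannot tell whether freezing layers is a response to privacy itself or to a weakness of DP-SGD.

We obtain both when the downstream task is close to the pre-trained model.

**Main contributions.**

1. **Linearization of private algorithms.** In Section 3 we show that every private algorithm is dominated, to first order, by the Gaussian mechanism applied to its own influence function. The Rényi budget changes from $r$ to $e^r-1$, in every dimension and at every sample size.
2. **The optimal error, and a diffusion that attains it.** In Section 4 we prove that the optimal error is the value of a convex program, and that the last iterate of a clipped Langevin diffusion attains it. This is our main result, Theorem 4.2. We also give the exact efficiency bound for private parametric estimation, and a finite-sample version for linearized networks.
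3. **Optimal budget allocation.** In Section 5 we derive a water-filling law for regression with general architectures. For two-layer linear networks it gives the three regimes observed in [16], with explicit thresholds. In the first two regimes the best LP/FFT schedule is nearly optimal among all private algorithms.

### 1.1 Related Work

Linear probing before fine-tuning was analyzed without privacy by Kumar et al. [17] and used under privacy by Tang et al. [23]. Recent private methods also restrict training to selected parameters or subspaces [24, 26]. Noisy gradient methods and Langevin diffusion have optimal worst-case rates for convex problems [3, 13]. Fingerprinting and score attacks give lower bounds on rates [6, 7]. Precise asymptotics are known for particular private regression algorithms [4, 11].

Smith [21] showed that privacy is asymptotically free at a fixed budget and dimension. We study the scaling in which its cost is comparable to the sampling error. Clamped likelihood ratios are optimal up to constants for simple tests [8], and this leads to instance-optimal estimators for one-parameter exponential families [19]. Bounded influence functions come from robust statistics [15] and were linked to privacy in [2, 9]. For *local* privacy, see Duchi and Ruan [10] and the exact efficiency theory of Steinberger [22].

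The closest work is by Nikolov and Tang [20]. They use the Hammersley–Chapman–Robbins inequality to show that correlated Gaussian noise is nearly optimal among unbiased mechanisms for a mean. We combine that inequality with Hájek's projection [25] and van Trees' integration by parts [14]. This removes the unbiasedness requirement, covers general models, and accounts jointly for clipping, sampling error and privacy noise. To our knowledge, no exact efficiency bound for general parametric models was known in the central model when the cost of privacy is not negligible.

## 2 A continuous model of private fine-tuning

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $A^+$ for the pseudo-inverse. The Rényi divergence of order $\alpha$ is $R_\alpha$, and $Q_t$ is a standard Brownian motion.

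**Networks and data.** A network with weights $\theta\in\mathbb R^p$ defines a law $P_\theta$ for an example $z=(x,y)$, with density $p_\theta$ relative to a $\sigma$-finite measure $\mu$. The family $\{P_\theta\}$, including the law of $x$, is public. The loss is $-\log p_\theta(z)$, and the score $s_\theta(z)$ is its negative gradient. Both $p_\theta(z)$ and $s_\theta(z)$ are jointly measurable. We write $\mathbb E_\theta$ for expectation under $P_\theta$. The pre-trained weights are $\theta_0$, and we abbreviate $P_0=P_{\theta_0}$, $\mathbb E_0=\mathbb E_{\theta_0}$ and $s=s_{\theta_0}$.

**Assumption 2.1 (Regularity).** Near $\theta_0$, the map $\theta\mapsto\sqrt{p_\theta}\in L^2(\mu)$ is continuously differentiable, with derivative $\frac12s_\theta\sqrt{p_\theta}$.

The Fisher matrix $H=\mathbb E_0[ss^\top]$ may be singular. By dominated convergence, the assumption holds for ReLU networks of any depth with Gaussian or softmax outputs, provided that $\mathbb E\|x\|^2<\infty$ and that, for each $\theta$ near $\theta_0$, all pre-activations are almost surely nonzero.

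**Privacy.** Neighboring datasets differ by adding or removing one example, as in DP-SGD. The dataset size is then itself private, so we let $\mathcal D$ contain a Poisson$(n)$ number of independent examples. Appendix E treats a fixed size with replacement of one example.

An algorithm $M$ is **$r$-private** if
$$R_2\big(M(\mathcal D+z)\,\|\,M(\mathcal D)\big)\le r\qquad\text{for all }\mathcal D,z.$$
It is **strongly $r$-private** if $R_\alpha\le\alpha r/2$ for all $\alpha>1$ and all neighbors, in both orders. The latter is $(r/2)$-zero-concentrated DP [5]. Our lower bounds assume only the weak notion, and our algorithms satisfy the strong one.

**The fine-tuning problem.** The data come from $P_{\theta^\star}$, where
$$\theta^\star=\theta_0+u/\sqrt n,\qquad u\sim\mathcal N(0,\Lambda).$$
The matrix $\Lambda\succeq0$ describes how far the task may lie from the pre-trained weights in each direction. For a fixed $T\in\mathbb R^{p\times p}$, the error of an algorithm is
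$$\mathrm{Err}_n(\hat\theta)=n\,\mathbb E\|T(\hat\theta-\theta^\star)\|^2 .$$
With $T=H^{1/2}$, this is $2n$ times the second-order expansion of the excess test loss. We call $\kappa=nr$ the scaled budget. Privacy noise and sampling noise are comparable when $\kappa$ stays fixed.

**Definition 2.2 (Clipped Langevin diffusion).** A *clipping rule* is a measurable map $\psi$ from $\mathbb R^p$ to its unit ball that is continuous at $s(z)$ for $P_0$-almost every $z$. Let $(\psi_t)_{t\in[0,1]}$ be a schedule of clipping rules with finitely many constant pieces, and let $K_t$ be bounded deterministic gain matrices. The diffusion starts at $\theta_0$ and solves
$$\mathrm d\theta_t=\frac1nK_t\Big[\Big(\sum_{z\in\mathcal D}\psi_t(s_{\theta_t}(z))-n\,b_t(\theta_t)\Big)\mathrm dt+r^{-1/2}\,\mathrm dQ_t\Big],\qquad b_t(\theta)=\mathbb E_\theta\,\psi_t(s_\theta).\tag{1}$$

The public term $b_t$ removes the clipping bias. It vanishes for regression with symmetric noise and an odd rule.

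**Proposition 2.3 (Privacy).** Equation (1) has a weak solution whose whole trajectory is strongly $r$-private.

This is the standard Girsanov bound [13], recalled in Appendix A.

## 3 Linearizing Private Algorithms

The following theorem makes no assumption on how the algorithm works or on the data distribution.

**Theorem 3.1 (Gaussian replacement).** Let $M$ be an $r$-private algorithm with values in a Euclidean space. Let the examples have law $P$, and suppose $\mathbb E\|M(\mathcal D)\|^2<\infty$. Define
$$\varphi(z)=\mathbb EM(\mathcal D+z)-\mathbb EM(\mathcal D),\qquad V=\mathbb E\,\mathrm{Cov}(M\mid\mathcal D).$$
Then:

1. $\varphi(z)\varphi(z)^\top\preceq(e^r-1)V$ for every $z$.
2. $\mathrm{Cov}\big(M,\sum_{z\in\mathcal D}g(z)\big)=n\,\mathbb E_P[\varphi g]$ for every $g\in L^2(P)$.
3. $\mathrm{Cov}(M)\succeq n\,\mathbb E_P[\varphi\varphi^\top]+V$.

To interpret the theorem, consider
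$$\tilde M=\sum_{z\in\mathcal D}\varphi(z)+\mathcal N(0,V),$$
shifted to have the same mean as $M$. By part 1, it is strongly $(e^r-1)$-private. By part 2, applied to a score $g$, it responds to small changes of $P$ as $M$ does. By part 3, its covariance is no larger.

The change in budget is small at common privacy levels. Strong privacy with $r=0.05$ implies $(1.1,10^{-5})$-DP [5], and there $(e^r-1)/r<1.03$.

It therefore suffices to optimize over an influence function $\chi$ and an ellipsoid that contains its values. Define
$$\mathcal R(\kappa)=\min_{\chi,\Sigma}\ \big\|(T-\mathbb E_0[\chi s^\top])\Lambda^{1/2}\big\|_F^2+\mathbb E_0\|\chi\|^2+\frac{\operatorname{tr}\Sigma}{\kappa}\quad\text{subject to }\chi(z)\chi(z)^\top\preceq\Sigma\text{ for all }z.\tag{2}$$
The three terms are the squared bias, the sampling variance and the privacy noise. The program is convex.

**Proposition 3.2 (The optimal clipping rule).**

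(a) For a measurable function $\psi(z)$ with values in a Euclidean unit ball, put $A=\mathbb E_0[\psi s^\top]$ and $C=\mathbb E_0[\psi\psi^\top]$. Let $\mathrm{mmse}(\psi)$ be the least mean squared error for estimating $Tu$ from $Au+\mathcal N(0,C+I/\kappa)$. Then $\mathcal R(\kappa)=\min_\psi\mathrm{mmse}(\psi)$.

(b) Program (2) has a minimizer with $\chi=\Pi_\Sigma(Gs)$. Here $G=(T-\mathbb E_0[\chi s^\top])\Lambda$, and $\Pi_\Sigma$ is Euclidean projection onto the ellipsoid $\{a:aa^\top\preceq\Sigma\}$. The clipping rule
$$\psi^\star(s)=(\Sigma^{1/2})^+\,\Pi_\Sigma(Gs)$$
attains the minimum in (a).

The optimal rule thus preconditions each gradient and projects it onto an ellipsoid. When the ellipsoid is a ball, this is ordinary norm clipping. Both results are proved in Appendix B.

## 4 The Optimal Error of DP Fine-tuning

We now show that (2) is the exact answer. All proofs for this section are in Appendix C.

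### 4.1 Results for general networks

Put $A_t=\mathbb E_0[\psi_t(s)s^\top]$. For a matrix $N\succ0$, we use the Kalman–Bucy gain
$$K_t=\Lambda_tA_t^\top N^{-1},\qquad \Lambda_t=\Lambda(I+J_t\Lambda)^{-1},\qquad J_t=\int_0^tA_{t'}^\top N^{-1}A_{t'}\,\mathrm dt'.\tag{3}$$

**Proposition 4.1 (Law of the last iterate).** Suppose Assumption 2.1 holds, let $r=\kappa/n$, and use the gain (3). For each fixed $u$, as $n\to\infty$, the vector $\sqrt n(\theta_1-\theta_0)$ converges in law to
$$\hat u=\Lambda_1\int_0^1A_t^\top N^{-1}\big[(A_tu+Z_t)\,\mathrm dt+\kappa^{-1/2}\,\mathrm dQ_t\big].\tag{4}$$
Here $Z$ is a centered Gaussian process, independent of $Q$, with $\mathbb E[Z_tZ_{t'}^\top]=\mathbb E_0[\psi_t(s)\psi_{t'}(s)^\top]$.

**Theorem 4.2 (Clipped Langevin diffusion is optimal).** Suppose Assumption 2.1 holds, and fix $\kappa>0$.

(i) Every sequence of $(\kappa/n)$-private algorithms satisfies
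$$\liminf_{n\to\infty}\mathrm{Err}_n\ge\mathcal R(\kappa).$$

(ii) Run (1) with $r=\kappa/n$, the rule $\psi^\star$, and the gain (3) with $N=\mathbb E_0[\psi^\star\psi^{\star\top}]+I/\kappa$. Project the last iterate onto the ball of radius $\rho_n/\sqrt n$ around $\theta_0$, for a suitable sequence $\rho_n\to\infty$. This algorithm is strongly $(\kappa/n)$-private, and
$$\lim_{n\to\infty}\mathrm{Err}_n=\mathcal R(\kappa).$$

Part (i) allows unlimited computation and constrains only the final output. Part (ii) remains private when the whole trajectory is published. In this regime, therefore, hiding the iterates, correlating the noise over time, or using the exponential mechanism cannot improve even the constant. The final projection serves only to control rare events.

### 4.2 Results without a nearby pre-trained model

Letting $\Lambda$ grow gives the private counterpart of the Cramér–Rao bound:
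$$\mathcal V_\theta(\kappa)=\min\Big\{\mathbb E_\theta\|\chi\|^2+\frac{\operatorname{tr}\Sigma}{\kappa}\ :\ \mathbb E_\theta[\chi s_\theta^\top]=I,\ \ \chi\chi^\top\preceq\Sigma\Big\}.$$

**Theorem 4.3 (Private efficiency).** Let $\Theta$ be compact and convex, and suppose Assumption 2.1 holds at each of its points. Suppose that on $\Theta$ the map $\theta\mapsto P_\theta$ is injective and the Fisher matrix is nonsingular.

(i) At every interior point $\theta_0$, every sequence of $(\kappa/n)$-private estimators satisfies
$$\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{\|\theta^\star-\theta_0\|\le b/\sqrt n}n\,\mathbb E\|\hat\theta-\theta^\star\|^2\ge\mathcal V_{\theta_0}(\kappa).$$

(ii) There is one sequence of strongly $(\kappa/n)$-private estimators such that, whenever $\theta_n^\star\to\theta_0$ in $\Theta$,
$$\limsup_{n\to\infty}n\,\mathbb E\|\hat\theta-\theta_n^\star\|^2\le\mathcal V_{\theta_0}(\kappa).$$

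For one parameter, optimizing over the scale of $\chi$ gives
$$1/\mathcal V_{\theta_0}(\kappa)=\max_\chi\big\{2\mathbb E_0[\chi s]-\mathbb E_0\chi^2-\|\chi\|_\infty^2/\kappa\big\}.$$
The maximizer clips $s$ at a threshold $C_\star$, and
$$\kappa\,\mathbb E_0(|s|-C_\star)_+=C_\star,\qquad 1/\mathcal V_{\theta_0}(\kappa)=\mathbb E_0\big[|s|\min(|s|,C_\star)\big].$$
This private information tends to the Fisher information as $\kappa\to\infty$, and behaves as $\kappa(\mathbb E_0|s|)^2$ as $\kappa\to0$.

### 4.3 Results without asymptotics (linearized networks)

Consider the model
$$y=f_{\theta_0}(x)+g(x)^\top(\theta-\theta_0)+\xi,\qquad\xi\sim\mathcal N(0,1),$$
where $\xi$ is independent of $x$ and $\mathbb E\|g(x)\|^2<\infty$. The correction that fine-tuning must learn has covariance $k(x,x')=g(x)^\top\Lambda g(x')/n$. Assume that the following are finite:
$$\tau^2=\sup_xk(x,x),\qquad\varpi=\sup_x\mathbb E_{x'}|k(x,x')|^3 .$$

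**Theorem 4.4 (Finite-sample bounds).** For every $n$, $p$ and $r>0$,
$$\frac r{e^r-1}\,\mathcal R(nr)\ \le\ \inf_{\hat\theta\ r\text{-private}}\mathrm{Err}_n(\hat\theta)\ \le\ (1+\tau^2+n\varpi)\,\mathcal R(nr).$$
One strongly $r$-private clipped gradient step achieves the upper bound.

Neither factor involves the number of parameters, which may far exceed $n$.

## 5 Dividing the Budget between DP-LP and DP-FFT

In this section $y=f_\theta(x)+\xi$, with independent noise $\xi\sim\mathcal N(0,1)$, and $T=H^{1/2}$. Thus $s=\xi g(x)$, where $g=\nabla_\theta f_{\theta_0}$. We write $c=(\mathbb E|\xi|)^2=2/\pi$. Proofs are in Appendix D.

### 5.1 Results for general architectures

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the positive eigenvalues of $T\Lambda T$, which we assume is nonzero, and let $e_j$ be orthonormal eigenvectors. The features $\tilde g_j=e_j^\top T^+g$ are orthonormal in $L^2$. The task's coefficient on $\tilde g_j$ has variance $\gamma_j/n$.

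Define the water level $\eta$, the budget shares $q_j$ and the resulting error by
$$\sum_j\Big(\frac1\eta-\frac1{\gamma_j}\Big)_+=c\kappa,\qquad q_j=\frac1{c\kappa}\Big(\frac1\eta-\frac1{\gamma_j}\Big)_+,\qquad\mathcal W(\kappa)=\sum_j\min(\gamma_j,\eta).$$

**Theorem 5.1 (Water-filling).** For every network, $\mathcal R(\kappa)\ge\mathcal W(\kappa)$. If $\varepsilon\in(0,1/2)$ satisfies
$$\mathbb E\Big[\tilde g\tilde g^\top\,\mathbf 1\Big\{\sum_jq_j\tilde g_j^2>1+\varepsilon\Big\}\Big]\preceq\varepsilon I,$$
then
$$\mathcal R(\kappa)\le\frac{1+\varepsilon+\kappa q_1}{1-2\varepsilon}\,\mathcal W(\kappa).$$
This upper bound is achieved in Proposition 3.2(a) by a function $\psi$ that ignores every feature with $\gamma_j\le\eta$.

The bounds match when gradient norms concentrate ($\varepsilon\ll1$) and privacy noise dominates sampling noise ($\kappa q_1\ll1$). Without privacy, the optimal method learns in every direction. Under privacy, the directions compete for one budget, and those below the water level are best left frozen.

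### 5.2 Results for two-layer linear networks

Let $f(x)=v^\top W^\top x$, with $W\in\mathbb R^{d\times h}$, $x\sim\mathcal N(0,I_d)$, $h\ge3$ and $d\ge2h$. The pre-trained backbone $W_0$ has orthonormal columns, and the initial head has $\nu=\|v_0\|^2>0$. The task is
$$v^\star=v_0+\sqrt{\lambda_1/n}\;\omega,\qquad W^\star=W_0+\sqrt{\lambda_2/(\nu n)}\,(I-W_0W_0^\top)\,\Omega,$$
where $\omega$ and $\Omega$ have independent standard normal entries. We take $\lambda_1>\lambda_2>0$, so that the head is less well known than the features.

DP-LP-FFT normalizes the head gradient during $[0,t_{\rm lp}]$ and the full gradient afterwards. Normalization is the limit of clipping with a small threshold. We use the gain (3) with $N=I/\kappa$, which moves only the head in the first phase. The fraction of the budget spent on DP-LP is $t_{\rm lp}$.

Let $\mathcal E(t_{\rm lp})=\mathbb E\|T(\hat u-u)\|^2$ be the limiting error given by (4). Define
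$$\mathcal U(t)=\frac h{\frac1{\lambda_1}+\frac{c\kappa(1-\beta_t)}h}+\frac{d-h}{\frac1{\lambda_2}+\frac{c\kappa\beta_t}{d-h}},\qquad\beta_t=(1-t)\frac{\nu(d-h)}{h+\nu d},$$
and the thresholds
$$\kappa_1=\frac hc\Big(\frac1{\lambda_2}-\frac1{\lambda_1}\Big),\qquad\kappa_2=\Big(1+\frac{\nu d}h\Big)\kappa_1 .$$

**Theorem 5.2 (The optimal share of linear probing).** For every $t\in[0,1]$,
$$(1-2/h)\,\mathcal U(t)\le\mathcal E(t)\le(1+2/h)(1+\kappa/h)\,\mathcal U(t).$$
The function $\mathcal U$ is strictly convex, and its minimizer $t^\star$ satisfies
$$1-t^\star=\min\Big\{1,\ \Big(1+\frac h{\nu d}\Big)\Big(1-\frac{\kappa_1}\kappa\Big)_+\Big\}.$$
If $\kappa\le\kappa_2$, then $\mathcal E(t^\star)\le(1+2/h)(1+\kappa/h)\,\mathcal R(\kappa)$.

For a wide head, $h\gg1+\kappa$, the theorem gives the following picture up to factors $1+o(1)$.

| Budget | Best LP/FFT schedule | Optimal among |
|---|---|---|
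| $\kappa\le\kappa_1$ | DP-LP | all private algorithms |
| $\kappa_1<\kappa<\kappa_2$ | DP-LP-FFT with share $t^\star$ | all private algorithms |
| $\kappa\ge\kappa_2$ | DP-FFT | all LP/FFT schedules |

When $\nu d\gg h$, the share is close to $\min(1,\kappa_1/\kappa)$. In words, one should probe until the head is known as well as the pre-trained features, and then unfreeze.

## 6 Conclusion and Discussion

Near a pre-trained model, private fine-tuning has an exact optimal error, and Langevin diffusion attains it. The design problem reduces to the convex program (2). Its solution shows that freezing layers is a response to the privacy constraint itself. The benefit of probing first appears here even without the feature distortion studied in [16].

**Limitations and open questions.** Theorem 4.2 concerns tasks at distance $O(n^{-1/2})$ from the pre-trained weights, with $p$ fixed. Theorem 4.3 removes the proximity requirement for identifiable models, and Theorem 4.4 allows any dimension for linearized networks. None of them describes large changes of features in an overparametrized network. Our algorithms use the input distribution and, for fine-tuning, the matrix $\Lambda$. The exact constant under a single $(\epsilon,\delta)$ constraint remains open. We report no experiments.

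## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.

[2] M. Avella-Medina. Privacy-preserving parametric inference: a case for robust statistics. JASA, 2021.

[3] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.

[4] S. Bombari, I. Seroussi, M. Mondelli. Better rates for private linear regression in the proportional regime via aggressive clipping. Preprint, 2025.

[5] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[6] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[7] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.

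[8] C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. STOC, 2019.

[9] K. Chaudhuri, D. Hsu. Convergence rates for differentially private statistical estimation. ICML, 2012.

[10] J. Duchi, F. Ruan. The right complexity measure in locally private estimation: it is not the Fisher information. Annals of Statistics, 2024.

[11] C. Dwork, P. Tankala, L. Zhang. Differentially private learning beyond the classical dimensionality regime. Preprint, 2024.

[12] A. Ganesh, M. Haghifam, M. Nasr, S. Oh, T. Steinke, O. Thakkar, A. Thakurta, L. Wang. Why is public pretraining necessary for private model training? arXiv:2302.09483.

[13] A. Ganesh, A. Thakurta, J. Upadhyay. Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. COLT, 2023.

[14] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

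[15] F. Hampel, E. Ronchetti, P. Rousseeuw, W. Stahel. *Robust Statistics: The Approach Based on Influence Functions.* Wiley, 1986.

[16] S. Ke, C. Hou, S. Oh, G. Fanti. Characterizing the training dynamics of private fine-tuning with Langevin diffusion. arXiv:2402.18905.

[17] A. Kumar, A. Raghunathan, R. Jones, T. Ma, P. Liang. Fine-tuning can distort pretrained features and underperform out-of-distribution. ICLR, 2022.

[18] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[19] A. McMillan, A. Smith, J. Ullman. Instance-optimal differentially private estimation. Preprint, 2022.

[20] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS, 2024.

[21] A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. STOC, 2011.

[22] L. Steinberger. Efficiency in local differential privacy. Annals of Statistics, 2024.

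[23] X. Tang, A. Panda, V. Sehwag, P. Mittal. Differentially private image classification by learning priors from random processes. NeurIPS, 2023.

[24] H. Tran, J. Ramirez, J. Wang, A. Bocchinfuso, C. Stanley, M. P. Laiu. An exponential mechanism based on quadratic approximations for fine-tuning machine learning models with privacy guarantees. arXiv:2605.20521.

[25] A. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.

[26] H. Zhang, F. Xie. When do fewer coordinates suffice in DP-SGD? arXiv:2606.04375.

## Appendix A: Technical results

**Lemma A.1 (Regularity).** Under Assumption 2.1, the map $\theta\mapsto p_\theta\in L^1(\mu)$ is continuously differentiable near $\theta_0$, with derivative $s_\theta p_\theta$. Moreover $\mathbb E_\theta s_\theta=0$, and $s_\theta\to s$ in $P_0$-probability as $\theta\to\theta_0$.

*Proof.* Squaring is a smooth map from $L^2$ to $L^1$, which gives the first claim. Differentiating $\int p_\theta\,\mathrm d\mu=1$ gives the second. Both $s_\theta\sqrt{p_\theta}$ and $\sqrt{p_\theta}$ converge in $L^2(\mu)$, hence in $P_0$-probability. Their ratio converges because $p_{\theta_0}>0$ holds $P_0$-almost surely. ∎

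**Lemma A.2 (Mecke's formula [18, Theorem 4.1]).** Let $\mathcal D$ contain a Poisson$(n)$ number of independent draws from $P$. For $F$ nonnegative or absolutely integrable,
$$\mathbb E\sum_{z\in\mathcal D}F(z,\mathcal D)=n\int\mathbb EF(z,\mathcal D+z)\,\mathrm dP(z).$$
In particular, $\sum_{z\in\mathcal D}g(z)$ has mean $n\mathbb E_Pg$ and covariance $n\mathbb E_P[gg^\top]$ for $g\in L^2(P)$.

**Lemma A.3 (Truncation).** Suppose $(\hat u_n,u)$ converges in law to $(\hat u,u)$, and both $\hat u$ and $u$ are square integrable. Let $[\cdot]_\rho$ denote projection onto the ball of radius $\rho$. There is a sequence $\rho_n\to\infty$ with
$$\mathbb E\|T([\hat u_n]_{\rho_n}-u)\|^2\to\mathbb E\|T(\hat u-u)\|^2 .$$

*Proof.* For fixed $\rho$, the integrand is at most $\|T\|^2(\rho+\|u\|)^2$. It is therefore uniformly integrable, and its expectation tends to $\mathbb E\|T([\hat u]_\rho-u)\|^2$. Let $\rho\to\infty$ and take a diagonal sequence. ∎

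**Proof of Proposition 2.3.** Put $\kappa=nr$ and $u_t=\sqrt n(\theta_t-\theta_0)$. For $\theta=\theta_0+v/\sqrt n$, define
$$a_n(t,v)=\frac1{\sqrt n}\sum_{z\in\mathcal D}\psi_t(s_\theta(z))-\sqrt n\,b_t(\theta).$$
Equation (1) becomes
$$u_t=\int_0^tK_{t'}\,\mathrm dY_{t'},\qquad\mathrm dY_t=a_n(t,u_t)\,\mathrm dt+\kappa^{-1/2}\,\mathrm dQ_t.\tag{5}$$
For a given dataset the drift is bounded and measurable. Girsanov's theorem gives a weak solution of (5), unique in law. Relative to the law under which $\sqrt\kappa\,Y$ is a Brownian motion, its density is
$$L_n=\exp\Big(\kappa\int_0^1a_n^\top\,\mathrm dY-\frac\kappa2\int_0^1\|a_n\|^2\,\mathrm dt\Big).\tag{6}$$

On neighboring datasets the drifts differ by at most $n^{-1/2}$. The likelihood ratio between the two laws is thus the stochastic exponential of $\int\delta_t^\top\mathrm dQ_t$, where $\|\delta_t\|^2\le r$. Its $\alpha$-th power is at most $e^{\alpha(\alpha-1)r/2}$ times the stochastic exponential of $\alpha\int\delta_t^\top\mathrm dQ_t$, which has mean one. Hence $R_\alpha\le\alpha r/2$. ∎

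## Appendix B: Linearizing private algorithms

**Proof of Theorem 3.1.** Let $m(\mathcal D)=\mathbb E[M\mid\mathcal D]$.

*Part 1.* Fix $z$, and fix a dataset for which $M(\mathcal D)$ is square integrable. Let $L$ be the density of the law of $M(\mathcal D+z)$ relative to that of $M(\mathcal D)$. Privacy gives $\mathbb E[(L-1)^2\mid\mathcal D]\le e^r-1$. For any vector $a$, Cauchy–Schwarz yields
$$\big(a^\top(m(\mathcal D+z)-m(\mathcal D))\big)^2=\big(\mathbb E[(L-1)\,a^\top(M-m)\mid\mathcal D]\big)^2\le(e^r-1)\,a^\top\mathrm{Cov}(M\mid\mathcal D)\,a .$$
Average over $\mathcal D$ and apply Jensen's inequality. The same estimate bounds $\mathbb E\|m(\mathcal D+z)\|$ uniformly in $z$, which justifies the next step.

*Part 2.* By Lemma A.2,
$$\mathbb E\Big[m(\mathcal D)\sum_{z\in\mathcal D}g(z)\Big]=n\int\mathbb E[m(\mathcal D+z)]\,g(z)\,\mathrm dP(z).$$
Subtract $\mathbb Em(\mathcal D)\cdot n\mathbb E_Pg$ from both sides.

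*Part 3.* The function $\varphi$ is bounded by part 1. Let $U=\sum_{z\in\mathcal D}\varphi(z)$. Part 2 and Lemma A.2 give $\mathrm{Cov}(m,U)=\mathrm{Cov}(U)=n\mathbb E_P[\varphi\varphi^\top]$. Therefore
$$\mathrm{Cov}(M)=V+\mathrm{Cov}(m)=V+\mathrm{Cov}(U)+\mathrm{Cov}(m-U)\succeq V+\mathrm{Cov}(U).\qquad∎$$

**Proof of Proposition 3.2.** For any matrix $B$, the pair $(\chi,\Sigma)=(B\psi,BB^\top)$ is feasible in (2). Its objective is exactly the mean squared error of the linear estimate $B\big(Au+\mathcal N(0,C+I/\kappa)\big)$ of $Tu$. The posterior mean is linear, so $\mathcal R(\kappa)\le\mathrm{mmse}(\psi)$.

Conversely, every feasible pair has this form, with $B=\Sigma^{1/2}$ and $\psi=(\Sigma^{1/2})^+\chi$. Its objective is therefore at least $\mathrm{mmse}(\psi)$. So the two infima agree.

Now impose the constraint only $P_0$-almost everywhere. This does not change the value, since $\chi$ can be set to zero on a null set. The feasible set is closed and convex in $L^2(P_0;\mathbb R^p)\times\mathbb R^{p\times p}$. On it the objective is convex, continuous and coercive, so a minimizer exists.

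Keep its $\Sigma$ fixed. The gradient of the objective in $\chi$ is $2(\chi-Gs)$. Hence $\mathbb E_0\langle\chi-Gs,\chi'-\chi\rangle\ge0$ for every $\chi'$ with values in the ellipsoid. This characterizes $\chi$ as the projection of $Gs$, so $\chi=\Pi_\Sigma(Gs)$ almost everywhere. The rule $\psi^\star$ is continuous and odd, and it attains the minimum in (a) by the converse above. ∎

## Appendix C: The optimal error

### C.1 Proof of Theorem 4.2(i)

**Step 1: a compactly supported prior.** Write $u=\Lambda^{1/2}\omega$, where $\omega$ has the standard normal density $\pi_\infty$. Choose a smooth, compactly supported function $\zeta$ with $0\le\zeta\le1$ and $\zeta(0)=1$. Let $\pi_b$ be the density proportional to $\pi_\infty(\omega)\zeta(\omega/b)^2$. Then $\pi_\infty\ge c_b\pi_b$, where $c_b\to1$ as $b\to\infty$. Also
$$\mathcal F_b:=4\int\nabla\sqrt{\pi_b}\,\big(\nabla\sqrt{\pi_b}\big)^\top\,\mathrm d\omega\ \longrightarrow\ I .$$
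It suffices to bound the error under $\pi_b$ and then let $b\to\infty$. Until then, $\omega\sim\pi_b$.

Let $M$ be the projection of $\sqrt n\,T(\hat\theta-\theta_0)$ onto a fixed ball that contains every possible value of $Tu$. Then $M$ is private and bounded, and the projection does not increase its distance from $Tu$.

**Step 2: a feasible point of (2).** Apply Theorem 3.1 for each $\omega$, obtaining $\varphi_\omega$ and $V_\omega$. Put
$$\kappa_n=n(e^r-1),\qquad\chi_\omega=\sqrt n\,\varphi_\omega,\qquad\chi=\mathbb E_\omega\chi_\omega,\qquad\Sigma=\kappa_n\,\mathbb E_\omega V_\omega .$$
We have $\kappa_n\to\kappa$. By part 1, the functions $\chi_\omega$ are bounded uniformly in $n$ and $\omega$. Jensen's inequality then gives $\chi\chi^\top\preceq\Sigma$.

Let $\Delta(\omega)=\mathbb E[M\mid\omega]-Tu$ be the bias. By part 3,
$$\mathbb E\|M-Tu\|^2\ge\mathbb E_\omega\|\Delta\|^2+\mathbb E_\omega\mathbb E_{\theta^\star}\|\chi_\omega\|^2+\operatorname{tr}\Sigma/\kappa_n.\tag{7}$$

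**Step 3: the bias.** The mean of $M$ at parameter $\theta$ is
$$\sum_{j\ge0}e^{-n}\frac{n^j}{j!}\int m(z_1,\dots,z_j)\prod_{i\le j}p_\theta(z_i)\,\mathrm d\mu^{\otimes j}.$$
Since $m$ is bounded, Lemma A.1 allows termwise differentiation. The derivative is $n\int\mathbb E[m(\mathcal D+z)]\,s_\theta(z)^\top\mathrm dP_\theta(z)$. Using $\mathbb E_\theta s_\theta=0$, we get for large $n$
$$\nabla\Delta(\omega)=\big(\mathbb E_{\theta^\star}[\chi_\omega s_{\theta^\star}^\top]-T\big)\Lambda^{1/2}.$$
Integration by parts gives $\mathbb E_\omega\nabla\Delta=-\mathbb E_\omega[\Delta\,(\nabla\log\pi_b)^\top]$. Applying Cauchy–Schwarz to each row,
$$\|\mathcal F_b\|\;\mathbb E_\omega\|\Delta\|^2\ge\big\|\big(\mathbb E_\omega\mathbb E_{\theta^\star}[\chi_\omega s_{\theta^\star}^\top]-T\big)\Lambda^{1/2}\big\|_F^2.\tag{8}$$

**Step 4: the limit.** Both $p_\theta$ and $s_\theta p_\theta$ are continuous in $L^1$, and the $\chi_\omega$ are uniformly bounded. Replacing $P_{\theta^\star}$ and $s_{\theta^\star}$ by $P_0$ and $s$ therefore changes the right sides of (7) and (8) by $o(1)$. Moreover $\mathbb E_\omega\mathbb E_0\|\chi_\omega\|^2\ge\mathbb E_0\|\chi\|^2$. We have recovered the three terms of (2) at a feasible pair, so
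$$\mathbb E\|M-Tu\|^2\ge\min\{1,\ \|\mathcal F_b\|^{-1},\ \kappa/\kappa_n\}\,\mathcal R(\kappa)-o(1).\tag{9}$$
Let $n\to\infty$ and then $b\to\infty$. ∎

### C.2 Proof of Proposition 4.1 and Theorem 4.2(ii)

The drift may be discontinuous in $\theta$, as it is for ReLU networks. We therefore compare laws through the density (6).

**Step 1: the drift at a fixed point.** Fix $u$, and define
$$Z_{n,t}=\frac1{\sqrt n}\sum_{z\in\mathcal D}\psi_t(s(z))-\sqrt n\,\mathbb E_{\theta^\star}\psi_t(s),\qquad\bar a_n(t,v)=Z_{n,t}+A_t(u-v).$$
For $\theta=\theta_0+v/\sqrt n$, the difference $a_n(t,v)-\bar a_n(t,v)$ has total variance $\mathbb E_{\theta^\star}\|\psi_t(s_\theta)-\psi_t(s)\|^2$. Its mean is
$$\sqrt n\int\psi_t(s_\theta)(p_{\theta^\star}-p_\theta)\,\mathrm d\mu-A_t(u-v).$$

By Lemma A.1, $\psi_t(s_\theta)\to\psi_t(s)$ in $P_0$-probability, and $\sqrt n(p_{\theta^\star}-p_\theta)-(u-v)^\top s\,p_{\theta_0}\to0$ in $L^1$. Both limits are uniform over bounded $v$. Since the schedule has finitely many pieces,
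$$\sup_{t}\ \sup_{\|v\|\le b}\ \mathbb E\|a_n(t,v)-\bar a_n(t,v)\|^2\to0\qquad\text{for every }b.\tag{10}$$

**Step 2: comparison of laws.** Let $\mathbb P_n$ be the law of $(\mathcal D,Y)$ under (5), and let $\bar{\mathbb P}_n$ be the law with the affine drift $\bar a_n$. Let $\mathbb P_n^\circ$ be the law under which $\sqrt\kappa\,Y$ is a Brownian motion independent of $\mathcal D$. The first two laws have densities $L_n$ and $\bar L_n$, of the form (6), relative to the third.

Under $\mathbb P^\circ_n$, the continuous process $u_t$ is independent of $\mathcal D$, and its law does not depend on $n$. Restrict to the event $\sup_t\|u_t\|\le b$, and use (10) with Fubini's theorem. Since $b$ is arbitrary, $\int\|a_n-\bar a_n\|^2\mathrm dt\to0$ in probability. The variables $\int\|\bar a_n\|^2\mathrm dt$ are tight, so $\log(L_n/\bar L_n)\to0$ in $\mathbb P_n^\circ$-probability.

Under $\bar{\mathbb P}_n$, the process $u_t$ solves a linear equation with tight inputs. Hence
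$$\log\bar L_n=\sqrt\kappa\int\bar a_n^\top\mathrm dQ+\frac\kappa2\int\|\bar a_n\|^2\mathrm dt$$
is tight. For any event $E$ and any $b$, we have $\bar{\mathbb P}_n(E)\le\bar{\mathbb P}_n(\bar L_n>b)+b\,\mathbb P_n^\circ(E)$. It follows that $L_n/\bar L_n\to1$ in $\bar{\mathbb P}_n$-probability too. Thus
$$\mathrm{TV}(\mathbb P_n,\bar{\mathbb P}_n)=\bar{\mathbb E}_n(1-L_n/\bar L_n)_+\to0 .$$

**Step 3: the linear equation.** From (3), $\dot\Lambda_t=-\Lambda_tA_t^\top N^{-1}A_t\Lambda_t$. The product rule shows that under $\bar{\mathbb P}_n$,
$$u_t=\Lambda_t\int_0^tA_{t'}^\top N^{-1}\big[(A_{t'}u+Z_{n,t'})\,\mathrm dt'+\kappa^{-1/2}\mathrm dQ_{t'}\big].$$
The central limit theorem for compound Poisson sums with bounded jumps gives $Z_n\Rightarrow Z$. This proves Proposition 4.1.

**Step 4: optimality.** Take the constant rule $\psi^\star$ and $N=C+I/\kappa$. Then (4) reads
$$\hat u=\Lambda_1A^\top N^{-1}\big(Au+\mathcal N(0,N)\big).$$
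This is the posterior mean of $u$ in Proposition 3.2(a), so $\mathbb E\|T(\hat u-u)\|^2=\mathcal R(\kappa)$. Convergence in law for each $u$ implies joint convergence under the prior. Lemma A.3 and Proposition 2.3 complete the proof. ∎

### C.3 Proof of Theorem 4.3

The program defining $\mathcal V_\theta$ is feasible. For large $b$, take
$$\chi=\big(\mathbb E_\theta[s_\theta s_\theta^\top\mathbf 1_{\|s_\theta\|\le b}]\big)^{-1}s_\theta\mathbf 1_{\|s_\theta\|\le b}.$$
It has a minimizer $(\chi_\theta,\Sigma_\theta)$, by the argument used for Proposition 3.2.

**Part (i).** Use (9) with $T=I$ and $\Lambda=\lambda I$. The priors there have compact support, so the local minimax error is at least the value $\mathcal R_\lambda$ of (2), for every $\lambda$.

Since $\mathcal R_\lambda\le\mathcal V_{\theta_0}$, the minimizers of (2) are bounded and satisfy $\|I-\mathbb E_0[\chi s^\top]\|_F^2\le\mathcal V_{\theta_0}/\lambda$. A weak limit point as $\lambda\to\infty$ is feasible for $\mathcal V_{\theta_0}$. Weak lower semicontinuity gives $\mathcal R_\lambda\to\mathcal V_{\theta_0}$.

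**Part (ii).** We follow Le Cam's one-step construction.

*Uniform bounds.* As $\theta\to\theta_0$, the matrix $B=(\mathbb E_\theta[\chi_{\theta_0}s_\theta^\top])^{-1}$ tends to $I$. The pair $(B\chi_{\theta_0},B\Sigma_{\theta_0}B^\top)$ is feasible at $\theta$. So $\mathcal V_\theta$ is upper semicontinuous, and hence bounded on $\Theta$. The functions $\chi_\theta$ are uniformly bounded, because $\|\chi_\theta\|^2\le\operatorname{tr}\Sigma_\theta\le\kappa\mathcal V_\theta$.

*A separating statistic.* The map $\theta\mapsto\mathbb E_\theta\chi_{\theta_0}$ has derivative $I$ at $\theta_0$, so it is bi-Lipschitz on a ball around $\theta_0$. Finitely many such balls cover $\Theta$, and they handle all sufficiently close pairs of parameters. By injectivity and compactness, finitely many indicator functions separate the remaining pairs uniformly. Stacking and rescaling these functions gives $\Phi$ with $\|\Phi\|\le1$ and, for some $c_0>0$,
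$$\|\mathbb E_\theta\Phi-\mathbb E_{\theta'}\Phi\|\ge c_0\|\theta-\theta'\|\qquad(\theta,\theta'\in\Theta).$$

*The estimator.* Send each example independently to $\mathcal D'$ with probability $\delta_n$, and otherwise to $\mathcal D''$. The two parts are independent Poisson samples. Compute
$$\frac1{\delta_nn}\Big(\sum_{z\in\mathcal D'}\Phi(z)+\mathcal N(0,I/r)\Big).$$
Let $\vartheta$ be the point of a finite $n^{-1/2}$-net of $\Theta$ for which $\mathbb E_\vartheta\Phi$ is closest to this vector. When $\delta_nn\ge1$, the $L^4$ norm of $\vartheta-\theta^\star$ is $O(1/(\delta_n\sqrt n))$, uniformly in $\theta^\star$. Output
$$\hat\theta=\vartheta-\mathbb E_\vartheta\chi_\vartheta+\frac1{(1-\delta_n)n}\Big(\sum_{z\in\mathcal D''}\chi_\vartheta(z)+\mathcal N(0,\Sigma_\vartheta/r)\Big).$$
Given the split, each example enters one Gaussian release, where its squared Mahalanobis norm is at most $r$. The estimator is therefore strongly $r$-private given the split, and averaging over the split preserves this.

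*The error.* Given $\vartheta$, the bias is $\mathbb E_{\theta^\star}\chi_\vartheta-\mathbb E_\vartheta\chi_\vartheta-(\theta^\star-\vartheta)$. By uniform continuity of the derivative in Lemma A.1, its norm is at most $\|\theta^\star-\vartheta\|\,\mathsf w(\|\theta^\star-\vartheta\|)$, where $\mathsf w$ is bounded and $\mathsf w(0+)=0$. By Cauchy–Schwarz, $n$ times the mean squared bias tends to zero uniformly in $\theta^\star$, provided $\delta_n\to0$ slowly enough.

Given $\vartheta$, $n$ times the total variance is at most $(1-\delta_n)^{-2}\big(\mathcal V_\vartheta+O(\|\theta^\star-\vartheta\|)\big)$. If $\theta_n^\star\to\theta_0$, then $\vartheta\to\theta_0$ in probability. Boundedness and upper semicontinuity of $\mathcal V$ finish the proof. ∎

### C.4 Proof of Theorem 4.4

**Lower bound.** Repeat Appendix C.1 with $\kappa=nr$, but average the influence functions at equal residuals:
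$$\chi(x,\xi)=\mathbb E_\omega\,\chi_\omega\big(x,\ f_{\theta_0}(x)+g(x)^\top(\theta^\star-\theta_0)+\xi\big).$$
The model is regular at every $\theta$. The law of $(x,\xi)$ and the score $\xi g(x)$ do not depend on $\theta$. So (9) holds for every $n$ without the $o(1)$ term. Let $b\to\infty$.

**Upper bound.** Take the minimizer $(\chi,\Sigma)$ of Proposition 3.2(b), viewed as a function of $(x,\xi)$. It is odd in $\xi$. Put
$$\varsigma(x)=\sqrt{1+k(x,x)},\qquad\bar y=\frac{y-f_{\theta_0}(x)}{\varsigma(x)}.$$
After averaging over $u$, the variable $\bar y$ is standard normal given $x$. Define
$$M=\frac1{\sqrt n}\sum_{(x,y)\in\mathcal D}\varsigma(x)\chi(x,\bar y)+\mathcal N\big(0,(1+\tau^2)\Sigma/\kappa\big),\qquad\hat\theta=\theta_0+T^+M/\sqrt n .$$
One example shifts the Gaussian by squared Mahalanobis distance at most $\kappa/n$. So the algorithm is strongly $r$-private. Also $\mathrm{Err}_n\le\mathbb E\|M-Tu\|^2$, and
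$$\mathbb E\operatorname{tr}\mathrm{Cov}(M\mid u)\le(1+\tau^2)\big(\mathbb E_0\|\chi\|^2+\operatorname{tr}\Sigma/\kappa\big).$$

For the bias, expand $\chi(x,\xi)=\sum_{j\text{ odd}}\chi_j(x)\mathsf h_j(\xi)$ in orthonormal Hermite polynomials. The contribution of $j=1$ to $\mathbb E[M\mid u]$ is $\mathbb E[\chi_1g^\top]u=\mathbb E_0[\chi s^\top]u$. This produces the first term of (2). The contributions of $j\ge3$ are orthogonal to linear functions of $u$, since $(\bar y,u)$ is jointly Gaussian given $x$.

To bound their size, draw two examples independently given $u$. Given their inputs, $\bar y$ and $\bar y'$ are standard normal with correlation $\varrho=k(x,x')/(\varsigma(x)\varsigma(x'))$. Hence $\mathbb E[\mathsf h_j(\bar y)\mathsf h_l(\bar y')\mid x,x']=\mathbf 1_{j=l}\varrho^j$. The contributions of $j\ge3$ therefore have mean square
$$n\sum_{j\ge3}\mathbb E\big[\varsigma(x)\varsigma(x')\varrho^j\langle\chi_j(x),\chi_j(x')\rangle\big].$$
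For $j\ge3$ we have $|\varsigma(x)\varsigma(x')\varrho^j|\le|k(x,x')|^3$. Using $2|\langle a,a'\rangle|\le\|a\|^2+\|a'\|^2$, the display is at most $n\varpi\,\mathbb E_0\|\chi\|^2$. Adding the bias and the variance gives the claim. ∎

## Appendix D: Budget allocation

### D.1 Proof of Theorem 5.1

Put $w_j=e_j^\top Tu$ and $\Gamma=\mathrm{diag}(\gamma_j)$. Then $w\sim\mathcal N(0,\Gamma)$ and $Tu=\sum_jw_je_j$. Almost surely $g$ lies in the range of $T$, so $g^\top u=\tilde g^\top w$. Proposition 3.2(a) becomes
$$\mathcal R(\kappa)=\min_\psi\operatorname{tr}(\Gamma^{-1}+J)^{-1},\qquad J=\tilde A^\top(C+I/\kappa)^{-1}\tilde A,\qquad\tilde A=\mathbb E[\psi\,\xi\tilde g^\top].$$

**Lower bound.** Since $\|\psi\|\le1$ and $\mathbb E[\tilde g\tilde g^\top]=I$,
$$\|\tilde A\|_F^2=\mathbb E\langle\psi,\xi\tilde A\tilde g\rangle\le\mathbb E|\xi|\cdot\mathbb E\|\tilde A\tilde g\|\le\sqrt c\,\|\tilde A\|_F .$$
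Thus $\operatorname{tr}J\le\kappa\|\tilde A\|_F^2\le c\kappa$. Also $\operatorname{tr}(\Gamma^{-1}+J)^{-1}\ge\sum_j(1/\gamma_j+J_{jj})^{-1}$. By the KKT conditions, this convex sum is minimized, subject to $J_{jj}\ge0$ and $\sum_jJ_{jj}\le c\kappa$, at $J_{jj}=c\kappa q_j$. Its minimum is $\mathcal W(\kappa)$.

**Upper bound.** Let $E$ be the event $\sum_jq_j\tilde g_j^2\le1+\varepsilon$. Put $S=\mathbb E[\tilde g\tilde g^\top\mathbf 1_E]$, so that $(1-\varepsilon)I\preceq S\preceq I$. Choose
$$\psi=(1+\varepsilon)^{-1/2}\operatorname{sign}(\xi)\,\mathbf 1_E\,\big(\sqrt{q_j}\,\tilde g_j\big)_j .$$
Then $\tilde A=\sqrt{c/(1+\varepsilon)}\,\mathrm{diag}(\sqrt{q_j})\,S$ and $C\preceq q_1I/(1+\varepsilon)$. With $J^\star=\mathrm{diag}(c\kappa q_j)$, this gives
$$J\succeq\frac{SJ^\star S}{1+\varepsilon+\kappa q_1}.$$
Now $J^\star\preceq I/\eta\preceq\Gamma^{-1}+J^\star$. The first inequality gives $\|SJ^\star S-J^\star\|\le2\varepsilon/\eta$. The second then gives
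$$\Gamma^{-1}+SJ^\star S\succeq(1-2\varepsilon)(\Gamma^{-1}+J^\star).$$
Take inverses and traces. ∎

### D.2 Proof of Theorem 5.2

**Step 1: coordinates.** Choose a basis in which the columns of $W_0$ are the first $h$ basis vectors. The gradient of the network is $g=(W_0^\top x,\,xv_0^\top)=:Bx$. Put $w=B^\top u$. Then $\|Tu\|=\|w\|$ and
$$\Gamma:=B^\top\Lambda B=\mathrm{diag}(\lambda_1I_h,\ \lambda_2I_{d-h}).$$

In either phase, $\psi_t(s)=\operatorname{sign}(\xi)\,O_tDx/\|Dx\|$ for an isometry $O_t$ and a nonnegative diagonal matrix $D$. Specifically,
$$D^2=\mathrm{diag}(I_h,0)\ \text{ for DP-LP},\qquad D^2=\mathrm{diag}((1+\nu)I_h,\nu I_{d-h})\ \text{ for DP-FFT}.$$
By sign symmetry, $A_t=O_t\,\mathrm{diag}(a_j(t))\,B^\top$, where $a_j=\sqrt c\,D_j\,\mathbb E[x_j^2/\|Dx\|]$.

Set $\mathcal I_j(t)=\kappa\int_0^ta_j^2\,\mathrm dt'$ and $\mathcal I(t)=\mathrm{diag}(\mathcal I_j(t))$. From (3),
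$$\Lambda_tB=\Lambda B\,(I+\mathcal I(t)\Gamma)^{-1}.\tag{11}$$
The first $h$ columns of $\Lambda B$ have no backbone component. Hence the first phase moves only the head.

**Step 2: the coefficients.** Let $\bar q_j=D_j^2/\operatorname{tr}D^2$, which is at most $1/h$. Jensen's inequality under the probability weight $x_j^2$ gives
$$\mathbb E[x_j^2/\|Dx\|]\ge\big(\mathbb E[x_j^2\|Dx\|^2]\big)^{-1/2}=(\operatorname{tr}D^2+2D_j^2)^{-1/2}.$$

In the other direction, $1/\|Dx\|$ is nonincreasing in $x_j^2$. So
$$\mathbb E[x_j^2/\|Dx\|]\le\mathbb E[1/\|Dx\|]\le(\mathbb E\|Dx\|^{-2})^{1/2}.$$
The variable $\|Dx\|^2/\operatorname{tr}D^2$ is a convex combination of normalized chi-square variables, each with at least $h$ degrees of freedom. By convexity, its reciprocal has mean at most $h/(h-2)$. Together,
$$\frac{c\,\bar q_j}{1+2/h}\le a_j^2\le\frac{c\,\bar q_j}{1-2/h}.\tag{12}$$
For a schedule with $t_{\rm lp}=t$, the time average of $\bar q_j$ is $(1-\beta_t)/h$ for $j\le h$, and $\beta_t/(d-h)$ otherwise.

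**Step 3: the error.** Write $\mathcal I_j=\mathcal I_j(1)$, $\sigma_j=(1/\Gamma_{jj}+\mathcal I_j)^{-1}$ and $\tilde Z_t=O_t^\top Z_t$. By (4) and (11), coordinate $j$ of $B^\top(\hat u-u)$ has mean square
$$\sigma_j+\sigma_j^2\kappa^2\,\mathbb E\Big(\int_0^1a_j\tilde Z_j\,\mathrm dt\Big)^2 .$$
We have $\mathbb E\tilde Z_j^2=\mathbb E[D_j^2x_j^2/\|Dx\|^2]\le1/h$, by exchangeability within each of the two blocks, which have at least $h$ coordinates. By Cauchy–Schwarz, the second term is at most $\sigma_j^2\mathcal I_j\kappa/h\le\sigma_j\kappa/h$. Summing over $j$ and using (12) proves both bounds on $\mathcal E(t)$.

**Step 4: the minimizer.** The formula for $\mathcal U$ is strictly convex in $\beta_t$, and $\beta_t$ is a nonconstant affine function of $t$. Over all $\beta\in[0,1]$, the minimum is the water-filling value $\mathcal W(\kappa)$.

Water-filling gives the first $\kappa_1$ units of budget to the first $h$ coordinates, and spreads the rest evenly over all $d$. The optimal share of the last $d-h$ coordinates is thus
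$$\beta^\star=(1-h/d)(1-\kappa_1/\kappa)_+ .$$
Solving $\beta_t=\beta^\star$ gives the stated $t^\star$. A solution in $[0,1]$ exists exactly when $\kappa\le\kappa_2$. Otherwise convexity places the minimum at $t=0$.

For $\kappa\le\kappa_2$, Theorem 5.1 gives $\mathcal U(t^\star)=\mathcal W(\kappa)\le\mathcal R(\kappa)$, which proves the last claim. ∎

## Appendix E: A fixed sample size

**Proposition E.1.** Suppose Assumption 2.1 holds, $\mathcal D$ has exactly $n$ independent examples, and neighbors differ by replacing one example. For either notion of $(\kappa/n)$-privacy, the optimal value of $\mathrm{Err}_n$ converges to the infimum of the objective in (2) under the constraint
$$\big(\chi(z)-\chi(z')\big)\big(\chi(z)-\chi(z')\big)^\top\preceq\Sigma\qquad\text{for all }z,z'.$$

*Proof.* For the lower bound, start from the bounded algorithm $M$ of Appendix C.1. Randomly permuting its input preserves its error and its privacy, so we may assume it is symmetric. For each $\omega$, let
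$$\varphi(z)=\mathbb E[M\mid z_1=z]-\mathbb EM.$$
The sum $\sum_i\varphi(z_i)$ is the orthogonal projection of $m-\mathbb Em$ onto sums of functions of single examples. Hence part 3 of Theorem 3.1 still holds. The product rule gives the same derivative of the mean as in Step 3 of Appendix C.1.

The Cauchy–Schwarz argument for part 1 now gives
$$\big(\varphi(z)-\varphi(z')\big)\big(\varphi(z)-\varphi(z')\big)^\top\preceq(e^r-1)\,\mathbb E\,\mathrm{Cov}(M\mid z',z_2,\dots,z_n).$$
By Pinsker's inequality, neighboring output laws are within $\sqrt{r/2}$ in total variation. Since $M$ is bounded, the expected covariance on the right is at most $V+O(\sqrt r)I$, uniformly in $z'$ and $\omega$.

Thus $\Sigma=\kappa_n(\mathbb E_\omega V_\omega+O(\sqrt r)I)$ satisfies the new constraint, and the added term changes (7) by $o(1)$. Each $\chi_\omega$ is centered and has a range of bounded diameter, so these functions are uniformly bounded. Steps 3 and 4 of Appendix C.1 apply unchanged.

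For the upper bound, take any feasible pair and center $\chi$ under $P_0$, which does not increase the objective. The release
$$M=n^{-1/2}\sum_{i=1}^n\chi(z_i)+\mathcal N(0,\Sigma/\kappa)$$
is strongly $(\kappa/n)$-private. By Lemma A.1 and the central limit theorem, its law given $u$ converges to
$$\mathcal N\big(\mathbb E_0[\chi s^\top]u,\ \mathbb E_0[\chi\chi^\top]+\Sigma/\kappa\big).$$
The mean squared distance of this limit from $Tu$ equals the objective. Apply Lemma A.3 to $T^+M$ and take the infimum over feasible pairs. ∎
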